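# Localization of Retrieved Memories in an Associative Memory Model with Correlated Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study retrieval in the Griniasty–Tsodyks–Amit network, in which consecutive patterns are associated with strength $0<a\le1$. For finite loading we allow any firing rate $0<f\le1/2$, held fixed by a threshold, and any temperature $0<T<T_c=4f(1-f)(1+2a)$. We prove that in a sufficiently long sequence every cue, however weak, produces an overlap profile that remains localized around the cued pattern for ever. After a transient, its height is bounded below and its half-width is bounded above, independently of the cue and of the number of patterns. For $f=1/2$, localization persists at small extensive loading, at all late times in the limit of many neurons, when a small fixed fraction of the neurons is updated at each step. For $f=1/2$ and finite loading, we also prove uniform exponential decay of the correlation between attractors. This holds for every symmetric unimodal cue if $T\ge2T_c/3$, and for almost every such cue if $a\le1/2$. In contrast, weak cues dissolve when unbiased patterns are associated along a lattice of dimension at least three.

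## 1. Introduction

In Miyashita's experiments, stimuli learned in a fixed order later evoked correlated activity in the temporal cortex, and the correlation extended over only a few places in a long sequence [1]. Griniasty, Tsodyks and Amit reproduced this by coupling consecutive patterns in a Hopfield network [2]. At zero temperature and for $1/2<a<1$, a finite calculation shows that a stored pattern evolves into a state overlapping with nine patterns, however long the sequence is. This independence of the length is the essential property of the model.

Uezu, Hirano and Okada examined retrieval from an imperfect cue in the presence of thermal or cross-talk noise [3]. With $c=13$ patterns, they found numerically that the cue leads to a Hopfield attractor or to a correlated attractor, and that correlated attractors also occur for $a<1/2$. For $a=0.4$ their correlated attractor disappears near $T=0.25$, while the uniform mixture of all the patterns survives to about $T=1.7$. They treated extensive loading by dynamical replica theory, and they left low firing rates as a problem.

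Other work includes replica calculations [4], the analysis of noiseless attractors [5], and mean-field and numerical studies of how anti-Hebbian terms or longer learning windows enlarge the span [6, 7]. The basic question remains. With noise, every pattern acquires a nonzero overlap, and the association makes the overlaps diffuse along the sequence. Does the response to a cue stay localized in a long sequence, or does it spread into a mixture that no longer identifies the cue? We know of no earlier proof of localization of the retrieval dynamics at positive temperature that is uniform in $c$.

In this paper we answer this question for $0<a\le1$ and $0<T<T_c$.

* At finite loading and any firing rate $f\le1/2$, the overlap with the cued pattern eventually stays above a constant $\delta(a,f,T)>0$. This holds for every cue and all $c$ beyond a value depending on the cue, including $c=\infty$ (Theorem 1). For $a=0.4$ and $f=1/2$, localized retrieval in long sequences therefore extends up to $T=1.8$.
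* For $f=1/2$, the correlation between attractors is a non-increasing function of their separation. It decays exponentially, uniformly in $c$, under either condition given in the abstract (Theorem 2).
* For $f=1/2$, weak cues dissolve on $\mathbb Z^d$ when $d\ge3$ (Theorem 3).
* For $f=1/2$, localization persists in the extensively loaded network of [3], if the load and the fraction of neurons updated per step are small enough for the given cue (Theorem 4). The limit $N\to\infty$ is taken at fixed time. No replica or closure assumption is used.

The mechanism is as follows. A broad profile produces a nearly Gaussian local field, and the first non-Gaussian correction acts as a weak focusing force. We prove a Łojasiewicz inequality [8] at the completely spread state. It implies that a spreading trajectory would give a global positive supersolution of $\partial_sy=\Delta y+y^3$ on $\mathbb Z$. There is none, because 3 is Fujita's critical exponent in one dimension [9, 10].

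The role of the fourth moment of the patterns in selecting pure or mixed equilibria of the Hopfield model goes back to [11]. The nearest continuum analogue of our equation is the norm-preserving nonlinear heat flow. For that flow, [12] obtains weak subsequential limits on $\mathbb R^d$, and convergence to the ground state on certain bounded domains. Our main task is to exclude a vanishing limit without any condition on the initial energy.

The model is defined in §2. Finite loading is treated in §3 and extensive loading in §4. The results are discussed in §5.

## 2. Model

Patterns are labelled by $\mu\in\mathbb Z/c\mathbb Z$ with $c\ge3$, or by $\mu\in\mathbb Z$ when $c=\infty$. The distance from $\mu$ to 0 is $|\mu|$. The entries $\xi_i^\mu$ are independent. They equal $\sqrt{(1-f)/f}$ with probability $f$ and $-\sqrt{f/(1-f)}$ otherwise. The couplings between the neurons $s_i=\pm1$ are

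$$J_{ij}=\frac1N\sum_{\mu,\nu}\xi_i^\mu A_{\mu\nu}\xi_j^\nu\quad(i\ne j),\qquad (Am)_\mu=m_\mu+a(m_{\mu-1}+m_{\mu+1}). \tag{1}$$

Thus $A=\Lambda+a\Delta$, where $\Lambda=1+2a$ and $\Delta$ is the discrete Laplacian.

Put $\beta=1/T$, $\phi(x)=\tanh\beta x$ and $\psi(x)=T\ln\cosh\beta x$. An updated neuron becomes $\pm1$ with probability $\{1\pm\phi(h_i-\theta)\}/2$, where $h_i=\sum_{j\ne i}J_{ij}s_j$. The threshold $\theta$ holds the firing rate at $f$, as in sparse coding with activity control [13].

At finite loading, our object is the usual mean-field equation for the overlaps $m_\mu=N^{-1}\sum_i\xi_i^\mu s_i$ under asynchronous updating:

$$\dot m=-m+G(w),\qquad w=Am,\qquad G_\mu(w)=E[\xi^\mu\phi(X)]. \tag{2}$$

Here $S=\xi\cdot w$ and $X=S-\theta$, and $\theta$ is defined by $E\phi(X)=2f-1$. For $f=1/2$ we have $\theta=0$, and (2) is the evolution equation of [3].

A *bump* is a vector $m$ with $\ell^2$ norm $\|m\|\le1$ such that $m_\mu$ is a nonnegative, non-increasing function of $|\mu|$. The set of bumps is denoted by $\mathcal C$. Every bump satisfies

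$$m_\mu\le(1+|\mu|)^{-1/2}. \tag{3}$$

A *cue of strength* $q\in(0,1]$ is an initial condition $m(0)\in\mathcal C$ with $m_0(0)\ge q$. The cue $m(0)=qe_0$ used in [3] is an example.

Except in Theorem 3, we assume

$$0<a\le1,\qquad 0<f\le\tfrac12,\qquad 0<T<T_c=4f(1-f)\Lambda. \tag{4}$$

Positive constants $C$ may change from line to line, and never depend on $c$ or on time. In an argument about one fixed solution they may depend on that solution. Otherwise they depend only on $a,f,T$.

## 3. Finite Loading Case

### 3.1 Theory

**Order of the overlaps**

**Lemma 1.** *The operator $A$ preserves the class of nonnegative $\ell^2$ vectors that are non-increasing functions of $|\mu|$. If $y^1,\dots,y^k$ belong to this class, and $F:\mathbb R^k\to[-1,1]$ is non-decreasing in each argument, then $E[\xi F(\xi\cdot y^1,\dots,\xi\cdot y^k)]\in\mathcal C$.*

*Proof.* Write $d_j=m_j-m_{j+1}$. For $0\le j<\lfloor c/2\rfloor$,
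$$(Am)_j-(Am)_{j+1}=d_j+a(d_{j-1}+d_{j+1}).$$
At most one of $d_{j\pm1}$ is negative, and it then equals $-d_j$. The first claim follows because $a\le1$.

If $|\mu|\le|\nu|$, let $F^*$ be the value of $F$ after exchanging $\xi^\mu$ and $\xi^\nu$. Then
$$E[(\xi^\mu-\xi^\nu)F]=\tfrac12E[(\xi^\mu-\xi^\nu)(F-F^*)]\ge0.$$
Exchanging $\xi^\mu$ with an independent copy gives $E[\xi^\mu F]\ge0$. Bessel's inequality bounds the norm. ∎

**The extended system**

Overlaps that spread to infinity leave a Gaussian field behind. To record it, we define a *state* to be a pair $x=(m,r)$ with $m\in\mathcal C$, $r\ge0$ and $\rho^2:=\|m\|^2+r^2\le1$. For finite $c$ we always take $r=0$. We put
$$S=\xi\cdot w+\Lambda rZ,\qquad \dot r=-r+E[Z\phi(X)],$$
where $Z$ is an independent standard Gaussian variable, and we keep (2) for $m$. Thus $Z$ is one more pattern, on which $A$ acts as $\Lambda$. For $c=\infty$ we call this the *extended system*.

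For two fields $S,S'$, the constraint on the firing rate gives
$$E(\phi(X)-\phi(X'))^2\le\beta E[(\phi(X)-\phi(X'))(S-S')].$$
By Bessel's inequality the vector field is therefore globally Lipschitz, uniformly in $c$. Lemma 1, applied conditionally on $Z$, shows that $x\mapsto x+\dot x$ preserves the closed convex set of states. Hence the flow preserves it too.

Define
$$\chi=E\phi'(X),\qquad \lambda=1-\Lambda\chi,\qquad R=G-\chi w,\qquad K=\sum_\mu(m_\mu-m_{\mu+1})^2.$$
The equations become

$$\dot m=-\lambda m+a\chi\Delta m+R,\qquad \dot r=-\lambda r,\qquad \rho\dot\rho=-\lambda\rho^2-a\chi K+m\cdot R. \tag{5}$$

The variance of the field is

$$\sigma^2:=ES^2=\Lambda^2\rho^2-2a\Lambda K+a^2\|\Delta m\|^2=\Lambda^2\rho^2+O(K). \tag{6}$$

Since $\sigma\le\Lambda$, we have $|\theta|\le C$ and $1/C\le\chi\le\beta$. As $\rho\to0$, $\lambda$ tends to $1-T_c/T<0$. So there are $\rho_*,\lambda_*>0$ such that

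$$\lambda\le-\lambda_*\quad\text{whenever }\rho\le\rho_*. \tag{7}$$

**Deviation from a Gaussian field**

If $f<1/2$, put $p=2$ and $\kappa=E(\xi^0)^3>0$. If $f=1/2$, put $p=3$ and $\kappa=-2$. In both cases $\kappa$ is the first nonzero cumulant beyond the variance, and its order is $p+1$. Let
$$V=\sum_\mu w_\mu^{p+1}\le Cm_0^{p-1},\qquad \Phi=\min_\vartheta\{E\psi(S-\vartheta)+(2f-1)\vartheta\}.$$
The minimum is attained at $\theta$. We write $\Phi_G(\sigma),\theta_G(\sigma),\chi_G(\sigma)$ for the quantities obtained by replacing $S$ with $\sigma Z$.

**Lemma 2.** *For any $w\in\ell^2$,*

$$R_\mu=gw_\mu^p+O(|w_\mu|^{p+1}),\qquad g=\frac{\kappa}{p!}E\phi^{(p)}(X). \tag{8}$$

*For $f=1/2$ the error is $O(|w_\mu|^5)$. For every state,*

$$|\Phi-\Phi_G(\sigma)|+|\chi-\chi_G(\sigma)|\le CV. \tag{9}$$

*There are $h_*,g_*>0$ such that, for every state with $m_0\le h_*$,*

$$g\ge g_*,\qquad g_*w_\mu^p\le R_\mu\le Cw_\mu^p,\qquad \Phi\ge\Phi_G(\sigma)+g_*V. \tag{10}$$

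*Proof.* Let $\kappa_j$ be the cumulants of $\xi^\mu$. Taylor's formula gives the standard expansion
$$E[\xi^\mu F(\xi^\mu)]=\sum_{j=1}^n\frac{\kappa_{j+1}}{j!}EF^{(j)}(\xi^\mu)+O(\|F^{(n+1)}\|_\infty).$$
This proves (8).

Next, replace the variables $\xi^\mu$ by Gaussian ones, one at a time (Lindeberg's method). For $F=\psi$ or any fixed derivative of $\psi$, this gives
$$EF(S-\vartheta)-EF(\sigma Z-\vartheta)=\sum_\mu\Big\{\frac{\kappa w_\mu^{p+1}}{(p+1)!}EF^{(p+1)}(Y_\mu-\vartheta)+O(w_\mu^{p+2})\Big\},$$
where $Y_\mu$ is the partly replaced sum with term $\mu$ omitted. The difference is $O(V)$, uniformly in $\vartheta$. Since $E\phi'(\sigma Z-\vartheta)$ is bounded below for bounded $\sigma,\vartheta$, we obtain $\theta-\theta_G=O(V)$, and (9) follows.

The same estimate allows us to replace $Y_\mu$ by $\sigma Z$ with error $O(V+w_\mu^2)=O(m_0)$. Put $g_G=\kappa E\phi^{(p)}(\sigma Z-\theta_G)/p!$. Taking $\vartheta=\theta$, we find
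$$g=g_G+O(m_0),\qquad \Phi\ge\Phi_G+\Big(\frac{g_G}{p+1}-Cm_0\Big)V.$$

It remains to show that the continuous function $g_G$ is positive on $[0,\Lambda]$. The function $\phi''$ is odd and is positive on the negative axis. If $f<1/2$, then $\theta_G>0$, so $E\phi''(\sigma Z-\theta_G)>0$. If $f=1/2$, then $\phi'''(0)<0$ and $E\phi'''(\sigma Z)=\sigma^{-1}E[Z\phi''(\sigma Z)]<0$ for $\sigma>0$. ∎

**The limit of many patterns**

We identify a ring with $-c/2<\mu\le c/2$. A sequence of states with $c_n\to\infty$, where $c_n=\infty$ is allowed, *converges* if $\rho$ and each $m_\mu$ converge. Its limit is the state of the extended system with $r^2=\rho^2-\|m\|^2$.

**Lemma 3.** *Every such sequence has a convergent subsequence. Along it, $S$ converges in law jointly with any finite set of the $\xi^\mu$, and $\chi$, $G_\mu$ and $\rho\dot\rho$ converge to their values at the limit. If $\|\dot x\|\to0$, the limit is stationary. Every sequence of solutions with $c_n\to\infty$ has a subsequence converging, locally uniformly in time, to a solution of the extended system.*

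*Proof.* A diagonal argument gives the subsequence. By monotonicity, (3) and (8), the sites $|\mu|>L$ contribute $O(L^{-1/2})$ to $K$, $\|\Delta m\|^2$ and $m\cdot R$. These quantities therefore converge, and so does $\sigma$ by (6).

The coefficients of the far part of $S$ are uniformly small. By the central limit theorem, this part converges to $\Lambda rZ$ as $n\to\infty$ and then $L\to\infty$. Hence $\theta,\chi,G_\mu$ converge, and so does $\rho\dot\rho$ by (5). If $\|\dot x\|\to0$, the limit has $\dot m=0$ and $\rho\dot\rho=0$, so $\lambda r^2=0$.

For solutions, apply the Arzelà–Ascoli theorem and pass to the limit in the integral equations for $m_\mu$ and $\rho^2$. Subtracting the equation for $\|m\|^2$ gives the equation for $r^2$. ∎

**The free energy**

Put $U(x)=\frac12x\cdot Ax-\Phi$. When $a>1/2$, $A$ can be indefinite and $U$ need not decrease. We use the following substitute.

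**Lemma 4.** *For every solution there are functions $\mathcal F(t)$ and $D(t)>0$ such that*
$$\dot{\mathcal F}=-D^2,\qquad |\mathcal F|\le C_0,\qquad \|\dot x\|\le C_0D,\qquad |\mathcal F-U(x)|\le C_0D^2,$$
*with $C_0=C_0(a,f,T)$. In particular, $\int_0^\infty\|\dot x\|^2dt\le2C_0^3$ and $\|\dot x\|\to0$.*

*Proof.* Include $Z$ among the patterns. Define a random variable $u(t)$ by $\dot u=\phi(X)-u$ and $u(0)=2f-1$. Then
$$Eu=2f-1,\qquad x=E[\xi u]+e^{-t}x(0),$$
and $|u|$ is bounded away from 1 on finite time intervals.

Let $I$ be the Legendre transform of $\psi$. It is bounded on $[-1,1]$, and $I'=\phi^{-1}$. Set
$$\mathcal F=EI(u)-\tfrac12x\cdot Ax+(\Lambda+1)e^{-t},\qquad B=E[(X-I'(u))(\phi(X)-u)].$$
Since $E\dot u=0$, differentiation gives $D^2\ge B+e^{-t}$. Also $B\ge TE\dot u^2$, which gives the bound on $\|\dot x\|$.

Finally, $x\cdot Ax=E[Xu]+(2f-1)\theta+O(e^{-t})$. Therefore
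$$\mathcal F-U=E[I(u)+\psi(X)-uX]+O(e^{-t}).$$
By convexity, the expectation lies between 0 and $B$. The last assertion follows because $\dot x$ is Lipschitz in time. ∎

**Slopes of a low bump**

For a bump on $\mathbb Z$, $j\ge0$ and $L\ge1$, one of $d_j,\dots,d_{j+\lfloor L\rfloor}$ is at most $m_j/L$. Since $\Delta m_\mu=d_{\mu-1}-d_\mu$, we have

$$d_j\le\frac{m_j}L+\sum_{j<\mu\le j+L}|\Delta m_\mu|,\qquad d_j^2=\sum_{\mu>j}(m_{\mu-1}-m_{\mu+1})\Delta m_\mu. \tag{11}$$

Using (5) and the Cauchy–Schwarz inequality, we obtain

$$K\le2m_0\max_jd_j,\qquad \max_jd_j\le C\Big\{\frac{m_0}L+L(|\lambda|m_0+m_0^p)+\sqrt L\,\|\dot m\|\Big\}. \tag{12}$$

Put $\omega=(3p+1)/4$. Both $\omega$ and $(p+3)/2$ exceed $p-1$.

**Lemma 5.** *There is $\eta>0$ such that no state of the extended system with $0<m_0\le h_*$ satisfies both $|\lambda|\le\eta m_0^{p-1}$ and $\|\dot m\|\le\eta m_0^\omega$.*

*Proof.* Suppose that both inequalities hold with $\eta\le1$, and let $\ell=m_0^{-(p-1)/2}$. By (12), $d_j\le Cm_0/\ell$. Hence $m_\mu\ge m_0/2$ for $|\mu|\le\ell/(2C)$. By (10), there is a constant $b>0$, independent of $\eta$, such that
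$$\sum_{|\mu|\le\ell}R_\mu\ge b\ell m_0^p=bm_0/\ell.$$
Summing (5), we find for $\ell\le j\le n\ell$ that
$$2a\chi d_j=\sum_{|\mu|\le j}(R_\mu-\lambda m_\mu-\dot m_\mu)\ge(b-6n\eta)m_0/\ell.$$
Choose $n$ large, and then $\eta\le b/(12n)$. Summation over $j$ gives $\sum_{j\ge0}d_j>m_0$, which is impossible. ∎

### 3.2 Results

**The equilibrium states**

We first exclude low stationary bumps.

**Proposition 1.** *There is $\delta_1\in(0,h_*]$ such that the extended system has no stationary state with $0<m_0\le\delta_1$.*

*Proof.* Suppose that there is a sequence of stationary states with $0<m_0\to0$. They satisfy

$$a\chi\Delta m=\lambda m-R,\qquad \lambda\rho^2+a\chi K=m\cdot R. \tag{13}$$

If $\lambda\le0$, then $m$ is nonnegative and concave on $\mathbb Z$. It is then constant, which is impossible. Thus $\lambda>0$, so $r=0$, and $\rho>\rho_*$ by (7). Lemma 5 and (13) give
$$\eta m_0^{p-1}\le\lambda\le Cm_0^{p-1}.$$

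With $\ell=m_0^{-(p-1)/2}$, it follows that $|\Delta m_\mu|\le Cw_\mu/\ell^2$. Since $w=\Lambda m+a\Delta m$, we have $w_\mu=(\Lambda+o(1))m_\mu$ uniformly in $\mu$. Then (11) gives $d_j\le Cm_j/\ell$. Consequently, uniformly in $\mu$,
$$m_{\mu+1}=(1+o(1))m_\mu,\qquad R_\mu=(1+o(1))g\Lambda^pm_\mu^p.$$

We now derive a discrete Pohozaev identity. The second formula in (11) telescopes to
$$a\chi d_j^2=\lambda m_jm_{j+1}-(1+o(1))\frac{g\Lambda^p}{p+1}(m_j^{p+1}+m_{j+1}^{p+1}).$$
Sum over $j\ge0$ and multiply by two:
$$a\chi K=\lambda\Big(\rho^2-\frac K2\Big)-\Big(\frac2{p+1}+o(1)\Big)m\cdot R.$$
Since $2/(p+1)<1$, this identity and (13) imply $\lambda\le CK$. But $K\le Cm_0^2/\ell=Cm_0^{(p+3)/2}$, which contradicts $\lambda\ge\eta m_0^{p-1}$. ∎

Next we consider the tails for $f=1/2$. In this case

$$G_\mu=\chi_\mu w_\mu,\qquad \chi_\mu=\frac12\int_{-1}^1E\phi'(S-\xi^\mu w_\mu+yw_\mu)\,dy. \tag{14}$$

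Here $1/C\le\chi_\mu\le\beta$ and $\chi_\mu=\chi+O(w_\mu^2)$. We call a stationary bump on a ring *unstable* if the linearization of (2), restricted to even vectors, has a positive eigenvalue.

**Proposition 2.** *Let $f=1/2$.*

*(i) Every stationary state of the extended system with $m\ne0$ has $\lambda\ge0$.*

*(ii) For each $\delta>0$ there is $C=C(a,T,\delta)$ with the following property. Let $m$ be a stationary bump on a finite ring with $m_0\ge\delta$. Suppose either that $T\ge2T_c/3$, or that $a\le1/2$ and $m$ is not unstable. Then $m_\mu\le Ce^{-|\mu|/C}$.*

*Proof.* (i) By (14), all $m_\mu$ are positive and $w_\mu\le Cm_\mu$. If $\lambda<0$, then (8) and (13) give $\Delta m_\mu<0$ for all large $\mu$. The nonnegative sequence $d_j$ would eventually be strictly increasing, although it is summable.

(ii) It suffices to consider large $c$ and to prove $\lambda\ge\lambda_0$ for a fixed $\lambda_0>0$. Indeed, (3) and (14) then give, for some fixed $L$ and all $L\le\mu\le c/2$,
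$$m_\mu\le\Lambda\chi_\mu m_{\mu-1}\le(1-\lambda_0/2)m_{\mu-1}.$$

If no such $\lambda_0$ exists, Lemma 3 and (i) give a sequence of these bumps converging to a stationary state with $m_0\ge\delta$ and $\lambda=0$. In the tail of this state, (8) gives $w_\mu=\Lambda m_\mu(1+O(m_\mu^2))$, and hence
$$\Delta m_\mu=bm_\mu^3+O(m_\mu^5),\qquad b=\frac{\Lambda^4}{3a}E\phi'''(X).$$
By (11), first $d_j\le Cm_j^2$, and then
$$d_j^2=\tfrac b2(1+o(1))m_j^4+O(m_j^6).$$
Thus $b\ge0$. If $b=0$, then $d_j\le Cm_j^3$. This implies $m_j^2\ge1/(Cj)$, contradicting $m\in\ell^2$. So $b>0$. Using $d_j\le Cm_j^2$ once more, we conclude that

$$E\phi'''(X)>0,\qquad w_j\ge m_j\ge\frac1{Cj}\quad(j\ge1). \tag{15}$$

Suppose that $T\ge2T_c/3$. The variable $Y=\operatorname{sech}^2\beta X$ has mean $T/\Lambda\ge2/3$. By Jensen's inequality,
$$E\phi'''(X)=\beta^3E(4Y-6Y^2)\le0,$$
contradicting (15).

Suppose instead that $a\le1/2$, so that $A$ is positive semidefinite. The linearization of (2) is $-1+MA$, where $M_{\mu\nu}=E[\xi^\mu\xi^\nu\phi'(X)]$. At the limiting state,
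$$M_{\mu\mu}=1/\Lambda,\qquad M_{\mu\nu}=w_\mu w_\nu\{E\phi'''(X)+O(w_\mu+w_\nu)\}\quad(\mu\ne\nu).$$
Take $z_\mu=(1-\big||\mu|-2L\big|/L)_+$. For large $L$, (15) shows that the off-diagonal terms contribute at least $1/C$ to $Az\cdot MAz$. The diagonal terms satisfy
$$\Lambda^{-1}\|Az\|^2-z\cdot Az\ge-a\sum_\mu(z_\mu-z_{\mu+1})^2=-4a/L.$$
So $Az\cdot MAz>z\cdot Az$ for some $L$.

By Lemma 3, this strict inequality also holds far along the approximating sequence. There $A^{1/2}MA^{1/2}$, and hence $MA$, has an eigenvalue greater than 1 on even vectors. These bumps are unstable, a contradiction. ∎

**Dynamics**

The central step is to show that no trajectory spreads for ever.

**Proposition 3.** *Every solution of the extended system with $m(0)\ne0$ has $m_0(t)>\delta_1$ for some $t\ge1$.*

*Proof.* Assume that $m_0(t)\le\delta_1$ for all $t\ge1$. Since $\dot m_0\ge-m_0$, we always have $m_0(t)>0$.

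*Step 1: the limit.* By Lemmas 3 and 4, all limit points are stationary. Proposition 1 gives $m_0\to0$, so $K,V\to0$. Let
$$U_G(\sigma)=\frac{\sigma^2}{2\Lambda}-\Phi_G(\sigma),\qquad\text{so that}\qquad U_G'(\sigma)=\frac\sigma\Lambda\{1-\Lambda\chi_G(\sigma)\}.$$
Every limit point has $m=0$ and $\lambda r=0$, so its value of $\sigma$ is a zero of $U_G'$. This function is analytic for $\sigma>0$ and negative for small $\sigma>0$. It therefore has finitely many zeros in $[0,\Lambda]$, and $\sigma(t)$ converges to one of them, $\sigma_*$.

If $\sigma_*=0$, then (6), (7) and (10) give $\dot m\ge\lambda_*m+a\chi\Delta m$ for large $t$. Comparison with the heat equation makes $m_0$ unbounded. Thus $\sigma_*>0$.

By analyticity, there is $\gamma\in(0,1/5]$ such that, near $\sigma_*$,

$$|U_G(\sigma)-U_G(\sigma_*)|\le C|U_G'(\sigma)|^{1+\gamma}. \tag{16}$$

By (9), $U\to U_G(\sigma_*)$. Since $\liminf D=0$, Lemma 4 gives
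$$\mathcal E(t):=\mathcal F(t)-U_G(\sigma_*)=\int_t^\infty D^2\,dt'>0.$$

*Step 2: a Łojasiewicz inequality.* We claim that, for all large $t$,

$$\mathcal E\le CD^{1+\gamma},\qquad |\lambda|\le CD. \tag{17}$$

The left sides are bounded, so it suffices to consider times at which $D$ is below a small fixed constant.

Since $\rho$ is bounded below, the last equation in (5), together with (9) and (10), gives
$$|\lambda|+|U_G'(\sigma)|\le C(D+K+V).$$
Also $x\cdot Ax=\Lambda\rho^2-aK$, so (6) and (10) give $U\le U_G(\sigma)+CK-g_*V$. Combining these estimates with Lemma 4 and (16), we obtain
$$\mathcal E+g_*V\le CK+CD^2+C(D+K+V)^{1+\gamma}.$$
The term $V^{1+\gamma}$ can be absorbed on the left. Hence

$$\mathcal E+V\le C(K+D^{1+\gamma}),\qquad |\lambda|\le C(K+D). \tag{18}$$

It remains to bound $K$. Consider the small number
$$H=\max\{m_0,(C_0D/\eta)^{1/\omega}\}.$$
Since $K\le2m_0^2$ and $p\le3$, (18) gives $|\lambda|\le CH^{p-1}$. Applying (12) with $L=H^{-(p-1)/2}$, we find $K\le CH^{(p+3)/2}$. A second use of (18) yields
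$$|\lambda|\le C(H^{(p+3)/2}+H^\omega)\le\eta H^{p-1}.$$
We also have $\|\dot m\|\le\eta H^\omega$. Lemma 5 therefore excludes $H=m_0$. Consequently
$$K\le CD^{(p+3)/(2\omega)}\le CD^{6/5},$$
and (17) follows from (18).

By (17), $-\frac d{dt}\mathcal E^{\gamma/(1+\gamma)}\ge D/C$ for large $t$. Thus

$$\int_0^\infty D\,dt<\infty,\qquad \int_0^\infty|\lambda|\,dt<\infty. \tag{19}$$

*Step 3: the critical Fujita argument.* Put $y=m\exp(\int_1^t\lambda)$ and $s=\int_1^ta\chi$. By (19), $y$ is bounded. Since $w_\mu^p\ge m_\mu^3$, (5), (10) and (19) give a constant $b>0$ such that
$$\partial_sy\ge\Delta y+by^3\quad(s\ge0),\qquad y\ge0,\qquad y_0(0)>0.$$

We follow Weissler's argument [10]. Let $P_s=e^{s\Delta}$. By Jensen's inequality, $z(s)=(P_{s_1-s}y(s))_0$ satisfies $z'\ge bz^3$ for $s<s_1$. Hence
$$z(s)\le\{2b(s_1-s)\}^{-1/2}.$$
Let $s_1\to\infty$. The local limit theorem $\sqrt{4\pi s}\,P_s(0,\mu)\to1$ and Fatou's lemma give
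$$\sum_\mu y_\mu(s)\le\sqrt{2\pi/b}\quad\text{for every }s.$$

On the other hand, $y_\mu(s)\ge y_0(0)P_s(0,\mu)$. Duhamel's formula and the Cauchy–Schwarz inequality give
$$\sum_\mu y_\mu(s)\ge by_0(0)^3\int_0^s\sum_\mu P_v(0,\mu)^3\,dv\ge by_0(0)^3\int_0^sP_{2v}(0,0)^2\,dv.$$
The last integral diverges logarithmically. This is a contradiction. ∎

**Theorem 1 (localization).** *Assume (4). There is $\delta=\delta(a,f,T)>0$ with the following property. For every $q\in(0,1]$ there are finite $t_0,c_0$ such that, for every $c_0\le c\le\infty$ and every cue of strength $q$, the solution of (2) remains a bump and satisfies*
$$m_0(t)\ge\delta\qquad\text{for all }t\ge t_0.$$
*In particular, $m_\mu(t)\le m_0(t)/2$ whenever $t\ge t_0$ and $|\mu|\ge4/\delta^2$.*

*Proof.* For each $q$ there are $\tau(q)$ and $c_1(q)$ such that, if $c\ge c_1(q)$, every cue of strength $q$ gives $m_0(t)>\delta_1$ at some $t\in[1,\tau(q)]$. Otherwise there would be solutions with $c_n\ge n$, $m_0(0)\ge q$ and $m_0\le\delta_1$ on $[1,n]$. A limit given by Lemma 3 would contradict Proposition 3.

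Take $t_0=\tau(q)$ and $c_0=\max\{c_1(q),c_1(\delta_1)\}$. Apply the preceding statement once with $q$, and then repeatedly with $\delta_1$. This gives times at which $m_0>\delta_1$, starting no later than $t_0$ and separated by gaps in $[1,\tau(\delta_1)]$.

Since $\dot m_0\ge-m_0$, we may take $\delta=\delta_1e^{-\tau(\delta_1)}$. The last assertion follows from (3). ∎

For $f=1/2$ the value $T_c$ cannot be increased. Indeed, $\|G(Am)\|\le\beta\Lambda\|m\|$, so all overlaps decay when $T>T_c$.

Miyashita's observable is the correlation between the responses to two stimuli. For a stationary bump with $f=1/2$, it is
$$Q(k)=E[\phi(S^{(0)})\phi(S^{(k)})],\qquad S^{(k)}=\sum_\mu\xi^\mu w_{\mu-k}.$$

**Theorem 2 (decay of correlations).** *Assume (4) and $f=1/2$. Take a cue of strength $q$ and a finite $c\ge c_0$, with $c_0$ as in Theorem 1. Then $m(t)$ converges to a stationary bump $m^*$ with $m_0^*\ge\delta$. Its correlation $Q(k)$ is nonnegative and non-increasing for $0\le k\le c/2$, and $Q(0)\ge\delta^2$. Moreover, with $C$ depending only on $a$ and $T$,*

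$$m_\mu^*\le Ce^{-|\mu|/C},\qquad Q(k)\le Ce^{-k/C}\quad(0\le k\le c/2) \tag{20}$$

*in each of the following cases:*

*(a) for every such cue, if $T\ge2T_c/3$;*

*(b) for almost every such cue, with respect to Lebesgue measure on even vectors, if $a\le1/2$.*

*Proof.* For finite $c$, the function $U$ is analytic and $\nabla U=-A\dot m$. Put $U_*=\mathcal F(\infty)$. By the Łojasiewicz gradient inequality [8] and compactness, there is $\gamma\in(0,1]$ such that
$$|U-U_*|=O(\|\nabla U\|^{1+\gamma})$$
on the part of the unit ball where $|U-U_*|$ is small. Here the constants may depend on $c$. Lemma 4 then gives $\mathcal F-U_*=O(D^{1+\gamma})$ for large $t$. As in (19), $\int D<\infty$, so $m(t)$ converges.

The first bound in (20) follows from Proposition 2. In case (b) we also use a consequence of the centre-stable manifold theorem [14]: under a $C^1$ diffeomorphism, the points converging to fixed points with an eigenvalue of modulus greater than 1 form a null set. We apply this to the time-one map on even vectors.

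Truncate $S^{(0)}$ and $S^{(k)}$ to the sites at distance less than $k/2$ from their respective centres. The truncated sums are independent and symmetric, and their $L^2$ errors are exponentially small in $k$. This proves the second bound. Bessel's inequality gives $Q(0)\ge\|m^*\|^2$.

By Harris's inequality [15], increasing functions of independent variables are nonnegatively correlated. Hence $Q(k)\ge0$.

For monotonicity, let $k+1\le c/2$ and pair the sites by the reflection $\mu\mapsto2k+1-\mu$. The sites 0 and $k$ lie on the same side of the mirror. Condition on the unordered values of $\xi$ in each pair, and on its value at any fixed site. The remaining randomness consists of independent fair bits, which say whether the larger value of each pair is on that side.

Both $\phi(S^{(0)})$ and $\phi(S^{(k)})$ are non-decreasing in these bits. Reversing all the bits turns $\phi(S^{(k)})$ into $\phi(S^{(k+1)})$, which is therefore non-increasing and has the same conditional mean. Two applications of Harris's inequality give $Q(k)\ge Q(k+1)$. ∎

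The geometry of the associations matters.

**Theorem 3 (dissolution in higher dimensions).** *Let $f=1/2$ and $a,T>0$. Label the patterns by $\mathbb Z^d$ with $d\ge3$, and put $A=\Lambda+a\Delta$ with $\Lambda=1+2da$. For all sufficiently small $q>0$, the solution of (2) with $m(0)=qe_0$ satisfies*
$$\|m(t)\|_\infty\le C(1+t)^{-d/4},\qquad C=C(a,T,d).$$

*Proof.* Formula (14) still holds, as do $m\ge0$ and $\|m\|\le1$. Let $s_+(t)=\int_0^t\sup_\mu\chi_\mu$ and $s_-(t)=\int_0^t\inf_\mu\chi_\mu$. Both are comparable to $t$, and
$$s_+-s_-\le C\int_0^t\|m\|_\infty^2.$$
Since $A$ has nonnegative entries,
$$qe^{-t}e^{s_-A}e_0\le m(t)\le qe^{-t}e^{s_+A}e_0.$$
As long as $s_+-s_-\le1$, the standard heat kernel estimates give
$$\|m\|_\infty\le\frac{\|m\|_\infty}{\|m\|}\le e^\Lambda\frac{\|e^{as_+\Delta}e_0\|_\infty}{\|e^{as_-\Delta}e_0\|}\le C(1+t)^{-d/4}.$$
Also $\|m\|_\infty\le qe^{\beta\Lambda t}$. Since $d\ge3$, the integral over $[0,\infty)$ of the square of the smaller of these two bounds tends to zero with $q$. For small $q$, therefore, $s_+-s_-$ never reaches 1. ∎

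## 4. Extensive Loading Case

### 4.1 Theory

We now take $f=1/2$ and $c<\infty$. As in [3], we add $P=\lfloor\alpha N\rfloor$ independent unbiased patterns $\zeta_i^\nu=\pm1$:

$$J_{ij}=\frac1N\Big(\xi_i\cdot A\xi_j+\sum_{\nu=1}^P\zeta_i^\nu\zeta_j^\nu\Big)\quad(i\ne j),\qquad J_{ii}=0. \tag{21}$$

Given the patterns, the initial spins are independent with means $q\xi_i^0$. Time advances in steps of length $\varepsilon$. In each step, each neuron is independently selected for updating with probability $\varepsilon$.

Let $m^N(t)\in\mathbb R^c$ and $n^N(t)\in\mathbb R^P$ be the overlaps with the two families of patterns. The limit $N\to\infty$ is taken with $c,\alpha,\varepsilon$ and $t$ fixed. We will use the standard bound on the largest singular value: for small $\alpha$, with probability tending to one, the vectors $\hat\xi_i=(\xi_i,\zeta_i)$ satisfy

$$\frac1N\sum_i(\hat\xi_i\cdot v)^2\le4\|v\|^2\qquad\text{for all }v. \tag{22}$$

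Comparison with (2) gives errors that grow exponentially in time, so it cannot by itself prove localization. We show that the limiting overlap vector is exactly a bump even when $\alpha>0$. This allows the comparison to be restarted indefinitely.

**Order of the overlaps**

We use the following special case of a theorem of Han [16, Definition 2.3 and Theorem 2.4].

Let $\mathsf W$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred and uniformly $O(n^{-1/2})$. Let
$$v^k=\mathsf WF_k(v^1,\dots,v^{k-1}).$$
Assume that $F_k$ acts row by row through deterministic $C^3$ functions $F_{k,i}$, whose values at zero and derivatives of orders one to three are uniformly bounded. Define recursively
$$\Theta_i^k=z_i^k+\sum_{l<k}\Big(\sum_jE\mathsf W_{ij}^2\,E\frac{\partial F_{k,j}}{\partial z_j^l}\Big)F_{l,i},\qquad Ez_i^kz_i^l=\sum_jE\mathsf W_{ij}^2\,E[F_{k,j}F_{l,j}].$$
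Here the functions $F$ are evaluated at $\Theta$, and the $z_i$ are independent centred Gaussian vectors. Fix the number of steps, and take a test function of at most two rows that is bounded together with its first three derivatives. Then its expectations at $v$ and at $\Theta$ differ by $o(1)$, uniformly under these bounds.

**Lemma 6.** *For small $\alpha>0$ and every $t\in\varepsilon\mathbb N$, $m^N(t)$ converges in probability to a deterministic bump $\bar m(t)$.*

*Proof.* Write the update as
$$s_i^{k+1}=(1-b_i^k)s_i^k+b_i^k\operatorname{sign}(h_i^k-L_i^k).$$
The $b_i^k$ are Bernoulli variables of mean $\varepsilon$, the $L_i^k$ have distribution function $(1+\phi)/2$, and all of them are independent.

First replace the sign function by $\varphi(x)=\tanh(x/\iota)$, where $\iota>0$. Consider the single-neuron process familiar from generating functional theory [17]:

$$s^{k+1}=(1-b^k)s^k+b^k\varphi\Big(\xi\cdot A\tilde m^k+z^k+\alpha\sum_{l<k}\Gamma_{kl}s^l-L^k\Big). \tag{23}$$

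Its parameters are defined recursively by
$$\tilde m^k=E[\xi s^k],\qquad B_{kl}=E\frac{\partial s^k}{\partial z^l},\qquad \Gamma=(1-B)^{-1}.$$
The matrix $B$ is strictly lower triangular. The independent centred Gaussian process $z$ has covariance $\alpha\Gamma E[ss^{\mathsf T}]\Gamma^{\mathsf T}$. Initially $s^0=\operatorname{sign}(q\xi^0-Y)$, with $Y$ uniform on $[-1,1]$.

Suppose that the rows of $\Gamma$ up to $k$ are nonnegative. Then (23) makes $s^{k+1}$ non-decreasing in $s^0$ and in each input $\xi\cdot A\tilde m^l+z^l$. Thus the next row of $B$ is nonnegative, and so is the next row of $\Gamma=1+B\Gamma$. This induction and Lemma 1 show that $\tilde m^k\in\mathcal C$ for all $k$.

Let $W_{\nu i}=\zeta_i^\nu/\sqrt N$. Define an auxiliary network $\tilde s$ with the same initial state and update variables as the original one. It uses the transfer function $\varphi$ and the fields
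$$\tilde h_i^k=\xi_i\cdot A\tilde m^k+(W^{\mathsf T}W\tilde s^k)_i-(P/N)\tilde s_i^k.$$
Condition on everything except $W$. Apply Han's theorem to the symmetric matrix with off-diagonal blocks $W^{\mathsf T}$ and $W$, computing $W\tilde s^k$ and $W^{\mathsf T}W\tilde s^k$ in alternate steps.

By induction and the law of large numbers, its coefficients converge to those of (23). Specifically, a pattern row obeys
$$\Theta^k=\tilde z^k+\sum_{l<k}B_{kl}\Theta^l,$$
where $\tilde z$ has covariance $E[ss^{\mathsf T}]$. A neuron row then receives $z^k+\alpha\sum_{l\le k}\Gamma_{kl}s^l$, and the term $l=k$ is cancelled by the subtraction in $\tilde h$. The statement for two rows now gives
$$N^{-1}\sum_i\xi_i\tilde s_i^k\to\tilde m^k\quad\text{in probability}.$$

It remains to remove the smoothing. Put $\mathsf d_k=\limsup_NN^{-1}E\|s^k-\tilde s^k\|^2$, where $s^k$ now denotes the original network. By (22),
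$$N^{-1}\|h^k-\tilde h^k\|^2\le CN^{-1}\|s^k-\tilde s^k\|^2+o_P(1).$$
The variable $L_i^k$ is independent of both fields and has a bounded density. Hence
$$\mathsf d_0=0,\qquad \mathsf d_{k+1}\le\mathsf d_k+C\sqrt{\mathsf d_k}+C\iota.$$
For fixed $k$, $\mathsf d_k\to0$ as $\iota\to0$. The vectors $\tilde m^k$ are therefore Cauchy as $\iota\to0$, and $m^N(k\varepsilon)$ converges in probability to their limit. The set $\mathcal C$ is closed. ∎

**Dynamics over a bounded interval**

Put $\hat A=A\oplus1$, and let $\hat G(w)=E[\hat\xi\phi(\hat\xi\cdot w)]$ on $\mathbb R^{c+P}$.

**Lemma 7.** *Let $\alpha$ be small. On any fixed time interval of length $\tau$ that starts at a point of $\varepsilon\mathbb N$, with probability tending to one, $y^N=(m^N,n^N)$ stays within $C_\tau(\alpha^{1/3}+\varepsilon)$ of the solution of*

$$\dot y=-y+\hat G(\hat Ay) \tag{24}$$

*that has the same value at the start of the interval. The constant $C_\tau$ depends only on $a,T,\tau$.*

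*Proof.* Condition on patterns satisfying (22), so that $\|y^N\|\le2$. We may also assume that

$$\sup_{\|w\|\le6}\Big\|\frac1N\sum_i\hat\xi_i\phi(\hat\xi_i\cdot w)-\hat G(w)\Big\|\le C\alpha^{1/3}, \tag{25}$$

because this holds with probability tending to one. To see this, fix $w$ and a unit test vector. The summands are uniformly sub-Gaussian, so a deviation of $\alpha^{1/3}$ has probability at most $2e^{-N\alpha^{2/3}/C}$. Nets of mesh $\alpha^{1/3}$ for the two vectors contain at most $e^{CN\alpha\ln(1/\alpha)}$ pairs. A union bound applies for small $\alpha$, and (22) extends the estimate from the nets to all vectors.

Removing the self-coupling changes each field by $O(\alpha)$. One step therefore has the form
$$y^{k+1}=y^k+\varepsilon\{-y^k+\hat G(\hat Ay^k)+O(\alpha^{1/3})\}+\Xi^k,\qquad \Xi^k=\frac1N\sum_i\hat\xi_i(s_i^{k+1}-E_ks_i^{k+1}),$$
where $E_k$ conditions on the patterns and the past.

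The centred spins are conditionally independent and bounded, with variances at most $4\varepsilon$. Thus $E_k\|\Xi^k\|^2\le5\varepsilon\alpha$ for large $N$. By (22), the matrix $(\hat\xi_i\cdot\hat\xi_j/N^2)$ has squared Frobenius norm at most $16/N$. Hence the conditional variance of $\|\Xi^k\|^2$ is $O(1/N)$. Also by (22), $E_k(\Xi^l\cdot\Xi^k)^2=O(1/N)$ for $l<k$.

The number of steps is fixed. Every partial sum of the $\Xi^k$ in the interval thus has squared norm at most $5\alpha\tau+o_P(1)$. The discrete Gronwall inequality and the $O(\varepsilon)$ error of Euler's method finish the proof. ∎

### 4.2 Results

**Theorem 4 (localization at extensive loading).** *Assume (4) and $f=1/2$, and let $\delta$ be as in Theorem 1. For every $q\in(0,1]$ there are positive constants $\alpha_0,\varepsilon_0,c_2,\tau$, depending only on $a,T,q$, with the following property. If $0<\alpha\le\alpha_0$, $0<\varepsilon\le\varepsilon_0$ and $c_2\le c<\infty$, then at each time $t\in\varepsilon\mathbb N$ the overlap vector $m^N(t)$ of the network (21) converges in probability to a deterministic bump $\bar m(t)$, and*
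$$\bar m_0(t)\ge\delta/2\qquad\text{for all such }t\ge\tau.$$

*Proof.* Convergence is Lemma 6. We prove the lower bound by showing that retrieval and suppression of the cross-talk reproduce each other over successive time intervals.

*Step 1: the cross-talk is damped.* Put $q_1=\min\{q,\delta/2\}$ and $\chi_*=(1+\Lambda^{-1})/2<1$. There is $v_*>0$ such that, for all large $c$, every bump with $m_0\ge\delta$ and $\|G(Am)-m\|\le v_*$ has $\chi\le\chi_*$. Otherwise Lemma 3 would give a stationary state with $m\ne0$ and $\lambda<0$, contrary to Proposition 2(i).

Let $m^\circ(t)$ solve (2) from a cue of strength $q_1$, and let $\chi^\circ(t)$ be its value of $\chi$. By Theorem 1 and Lemma 4, the total time during which $m_0^\circ<\delta$ or $\|\dot m^\circ\|>v_*$ is bounded, uniformly over these cues and all large $c$. Since $\chi^\circ\le\beta$, we can choose $c_2$ and $\tau\ge1$ such that, for $c\ge c_2$,

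$$m_0^\circ(t)\ge\delta,\qquad \int_0^t(\chi^\circ-1)\,dt'\le-2\qquad(t\ge\tau). \tag{26}$$

The pair $(m^\circ,0)$ solves (24). Let $(m,n)$ be another solution, with $m(0)=m^\circ(0)$ and $\|n(0)\|\le\nu$. On $[0,3\tau]$ the two solutions differ by at most $C_\tau\nu$. By (14),
$$\frac d{dt}\|n\|\le(\chi^\circ-1+C_\tau\nu)\|n\|.$$
Fix $\nu>0$ small enough. Then (26) gives

$$m_0(t)\ge3\delta/4,\qquad \|n(t)\|\le\nu/2\qquad(\tau\le t\le3\tau). \tag{27}$$

*Step 2: iteration.* Choose $\alpha_0$ and $\varepsilon_0\le1$ so that $\sqrt{\alpha_0}<\nu$, and so that the error in Lemma 7 over an interval of length $3\tau$ is less than $\min\{\delta,\nu\}/8$.

Call $t\in\varepsilon\mathbb N$ *good* if $\bar m_0(t)\ge q_1$ and $\|n^N(t)\|\le\nu$ with probability tending to one. Time zero is good, since $\bar m(0)=qe_0$ and $\|n^N(0)\|^2\to\alpha$ in probability.

If $t$ is good, Lemma 6 says that $\bar m(t)$ is itself a cue of strength $q_1$. We can therefore apply (27) with initial value $(\bar m(t),n^N(t))$. By Lemma 7, every time $t'\in\varepsilon\mathbb N\cap[t+\tau,t+3\tau]$ is good and satisfies $\bar m_0(t')\ge\delta/2$. Induction covers all times $t'\ge\tau$ in $\varepsilon\mathbb N$. ∎

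## 5. Summary and Discussion

We have proved that a bounded span is a general property of retrieval in the Griniasty–Tsodyks–Amit model. At finite loading it holds for every association strength $0<a\le1$, every controlled firing rate $f\le1/2$, every temperature $0<T<T_c$ and every cue, once the sequence is long enough. For unbiased patterns it survives a small extensive load under the update rule of §4.

The disappearance of localized attractors at low temperature seen in [3] is thus a feature of short sequences. For $a=0.4$ and large $c$, cues are retrieved up to $T=1.8$. This is well above the temperature $T=1$ at which retrieval ends in the Hopfield model without associations.

Two features of the model are responsible. One is the non-Gaussian statistics of the patterns. For Gaussian patterns $R=0$, so on the infinite chain the response to $qe_0$ is a multiple of a heat kernel and $m_0(t)=O(t^{-1/4})$. The other is the low dimension of a sequence, as Theorem 3 shows.

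Several questions remain open. Our constants come from compactness and are not explicit. We do not locate the boundary between the basins of the Hopfield and correlated attractors, and we do not treat $T=0$ or two-dimensional associations. In Theorem 2(b), the exceptional null set could contain cues of the form $qe_0$, although Theorem 1 applies to all of them. Finally, the constants in Theorem 4 are uniform as $\varepsilon\to0$, but the theorem does not cover the updating of one neuron at a time, or times that grow with $N$.

## References

[1] Y. Miyashita, Nature **335** (1988) 817.

[2] M. Griniasty, M. V. Tsodyks and D. J. Amit, Neural Comput. **5** (1993) 1.

[3] T. Uezu, A. Hirano and M. Okada, *Retrieval properties of Hopfield and correlated attractors in an associative memory model*, arXiv:cond-mat/0403361.

[4] L. F. Cugliandolo and M. V. Tsodyks, J. Phys. A **27** (1994) 741.

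[5] E. Agliari, A. Barra, A. De Antoni and A. Galluzzi, *Parallel retrieval of correlated patterns*, arXiv:1205.4954.

[6] T. Haga and T. Fukai, Phys. Rev. Lett. **123** (2019) 078101; arXiv:1809.05254.

[7] Z. Jiang, J. Zhou, T. Hou, K. Y. M. Wong and H. Huang, *Associative memory model with arbitrary Hebbian length*, arXiv:2103.14317.

[8] S. Łojasiewicz, *Une propriété topologique des sous-ensembles analytiques réels*, in *Les Équations aux Dérivées Partielles* (CNRS, Paris, 1963) p. 87.

[9] H. Fujita, J. Fac. Sci. Univ. Tokyo Sect. I **13** (1966) 109; K. Hayakawa, Proc. Japan Acad. **49** (1973) 503.

[10] F. B. Weissler, Israel J. Math. **38** (1981) 29.

[11] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A **32** (1985) 1007.

[12] P. Antonelli, P. Cannarsa and B. Shakarov, *Existence and asymptotic behavior for $L^2$-norm preserving nonlinear heat equations*, arXiv:2210.04603.

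[13] M. Okada, Neural Networks **9** (1996) 1429.

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, Math. Program. **176** (2019) 311.

[15] T. E. Harris, Proc. Cambridge Philos. Soc. **56** (1960) 13.

[16] Q. Han, *Entrywise dynamics and universality of general first order methods*, Ann. Statist. **53** (2025); numbering as in arXiv:2406.19061, version of June 2025.

[17] A. C. C. Coolen, *Statistical mechanics of recurrent neural networks II: Dynamics*, in *Handbook of Biological Physics*, vol. 4 (Elsevier, 2001).
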